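\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Convergence Proof for the Knowledge-based SVM\\ Based on a Tail Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Chen and Gao that the knowledge-based support vector machine asymptotically maximizes the utility function. We replace one training example and obtain a recursion for the tail probability of the risk. The recursion yields convergence with exponential confidence for the whole range $C/m\to0$ of the trade-off parameter, and it needs neither a concentration inequality nor a complexity measure. For the Gaussian kernel, one cubic identity then gives the stated learning rate $(\log m)^{-s}$.
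\end{abstract}

\section{Introduction}

In applications such as medical diagnosis, some classification errors cost much more than others, and experts often know where the costly ones occur. A support vector machine (SVM) can use this knowledge by weighting its training examples. The theoretical question is whether the resulting classifier approaches the best one for the given costs.

For equal costs, Zhang \citeyearpar{zhang}, Chen et al.\ \citeyearpar{cwyz} and Wu and Zhou \citeyearpar{wz} analyzed the convergence of SVMs to the Bayes rule. Lin et al.\ \citeyearpar{llw} let the cost depend on the label, and Scott \citeyearpar{scott} studied surrogate losses for costs that depend on the example. Chen and Gao \citeyearpar{cg} encoded an expert's costs in a utility function and showed that their knowledge-based SVM maximizes it asymptotically. Their proof combines McDiarmid's inequality, symmetrization, Rademacher contraction, Hoeffding's inequality and an approximation estimate of Smale and Zhou \citeyearpar{sz}.

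Another approach uses the fact that an SVM changes little when one example is replaced \citep{be}. This quickly bounds the expected risk \citep{ssss}. Exponential confidence has required a further layer of argument, based on bounded differences \citep{be,fv19}, differential privacy \citep{fv18} or moment inequalities \citep{bkz,nn1,nn2}.

Our observation is that this further layer can be left out. We make the replacement only on the event that the risk exceeds a level $t$, and read off that the tail probability decreases geometrically in $t$. The idea of iterating an inequality between neighboring tail probabilities is taken from Arratia and Baxendale \citeyearpar{ab}, who used it for size bias couplings. For the learning rate we use the fact that the optimal classifier takes only the values $\pm1$, so that a cubic polynomial squares the error of any bounded approximation to it.

Section 2 sets up the model and states the theorem. Section 3 contains the whole proof. Section 4 compares it with earlier proofs and with the original statements, and Section 5 concludes.

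\section{Background}

We first fix notation, then recall the utility function and the classifier, and finally state the theorem.

\subsection{Notations and Preliminaries}

Let $X\subset\R^n$ be compact, and let $\rho$ be a Borel probability measure on $Z=X\times\{-1,1\}$ with marginal $\rho_X$. The sample $\bz=(z_1,\dots,z_m)$ consists of independent draws $z_i=(x_i,y_i)$ from $\rho$. Let $K\ne0$ be a Mercer kernel on $X$. Its reproducing kernel Hilbert space $\HK$ is the closed span of the functions $K_x=K(x,\cdot)$, and $f(x)=\langle f,K_x\rangle_K$ for $f\in\HK$. Hence $\|f\|_\infty\le\kappa\|f\|_K$, where $\kappa=\sup_x\sqrt{K(x,x)}$.

We put $\sgn(t)=1$ for $t\ge0$ and $\sgn(t)=-1$ for $t<0$, and $\pi(t)=\max\{-1,\min\{1,t\}\}$. The Fourier transform is $\hat g(\xi)=\int g(x)e^{-ix\cdot\xi}dx$. The Sobolev space $H^s(\R^n)$ consists of the $g\in L^2(\R^n)$ with $\int|\xi|^{2s}|\hat g(\xi)|^2d\xi<\infty$. For the learning rate we need two textbook facts.
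\begin{itemize}
\item[(S1)] For $0<s<1$, a function $g\in L^2(\R^n)$ belongs to $H^s(\R^n)$ if and only if $\iint|g(x)-g(x')|^2|x-x'|^{-n-2s}\,dx\,dx'<\infty$ \citep[Proposition 3.4]{dpv}.
\item[(S2)] The gradient of an $H^1$ function vanishes almost everywhere on each of its level sets \citep[Lemma 7.7]{gt}.
\end{itemize}

\subsection{The Utility Function and the Knowledge-based SVM}

The prior knowledge consists of costs $c^+,c^->0$ for false positives and false negatives, and a measurable region $\mathcal{A}_+$ in which a false negative costs $\hat c\ge1$ times as much. After division by $c^+$, the cost of misclassifying $(x,y)$ is
\begin{equation}\label{weight}
w(x,y)=\begin{cases}
c^-\hat c/c^+, & y=1,\ x\in\mathcal{A}_+,\\
c^-/c^+, & y=1,\ x\notin\mathcal{A}_+,\\
1, & y=-1.
\end{cases}
\end{equation}
Thus $0\le w\le\beta$, where $\beta=\max\{1,c^-\hat c/c^+\}$.

\begin{definition}
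The \textbf{utility} of a classifier $g:X\to\{-1,1\}$ is $\cU(g)=-\E[w(x,y)\one(g(x)\ne y)]$. The \textbf{optimal classifier} is $f_q=\sgn(h)$, where $h(x)=\E[w(x,y)\,y\mid x]$.
\end{definition}

\begin{definition}
The \textbf{loss} of $f:X\to\R$ at $z=(x,y)$ is $V(f,z)=w(z)(1-yf(x))_+$. The \textbf{generalization error} is $\cE(f)=\int V(f,z)\,d\rho(z)$, and the \textbf{empirical error} is $\cE_\bz(f)=\frac1m\sum_{i}V(f,z_i)$.
\end{definition}

This is the loss with which Chen and Gao compute in the proofs of their Theorems 9 and 12. Their displayed formula gives negative examples the weight $c^-/c^+$ in place of $1$. Section 4.3 shows that it has to be read as in Eq.~\eqref{weight}.

\begin{definition}
For $C>0$, the \textbf{knowledge-based SVM} $f_\bz$ is the minimizer over $\HK$ of
\[
J_\bz(f)=\cE_\bz(f)+\frac1{2C}\|f\|_K^2 .
\]
The \textbf{regularization error} is $\cD(C)=\inf_{f\in\HK}\{\cE(f)-\cE(f_q)+\frac1{2C}\|f\|_K^2\}$.
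\end{definition}

The function $V(\cdot,z)$ is nonnegative, convex and $\beta\kappa$-Lipschitz on $\HK$. So $J_\bz$ is continuous, strictly convex and coercive, and it has a unique minimizer. This minimizer satisfies
\begin{equation}\label{min}
\cE_\bz(f_\bz)\le J_\bz(f_\bz)\le J_\bz(f)\quad\text{for all }f\in\HK,\qquad\text{and}\qquad J_\bz(0)\le\beta .
\end{equation}

\subsection{The Convergence Theorem}

\begin{theorem}[\citealp{cg}]\label{main}
Write $\Delta(\bz)=\cU(f_q)-\cU(\sgn(f_\bz))$.
\begin{itemize}
\item[(a)] For all $m\ge1$, $C>0$ and $\varepsilon>0$,
\[
\Pr\{\Delta(\bz)>\cD(C)+\varepsilon\}\le2\exp\Big(-\frac{m\varepsilon^2}{48\beta^3\kappa^2C}\Big).
\]
\item[(b)] Suppose that $\cD(C)\to0$ as $C\to\infty$. If $C=C_m\to\infty$ and $C_m/m\to0$, then $\Delta(\bz)\to0$ in probability.
\item[(c)] Let $X=[0,1]^n$, $K(x,x')=\exp(-|x-x'|^2/\sigma^2)$ and $d\rho_X/dx\le C_0$. Suppose that $f_q$ is the restriction to $X$ of some $\tilde f_q\in H^s(\R^n)$, $s>0$. Let $C=m^\theta$ with $0<\theta<1$ and $m\ge2$. Then for $0<\delta<1$, with probability at least $1-\delta$,
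\[
\Delta(\bz)\le c\,(\log m)^{-s}+\sqrt{\frac{48\beta^3\log(2/\delta)}{m^{1-\theta}}}=\mathcal{O}\big((\log m)^{-s}\big),
\]
where $c$ does not depend on $m$ or $\delta$.
\end{itemize}
\end{theorem}

Parts (b) and (c) are Corollaries 25 and 27 of \citet{cg}, the latter with the choice of $C$ made in its proof. Part (a) is an explicit form of the finite-sample bound behind them. Indeed, once their sample-dependent radius is bounded by $\sqrt{2\beta C}$, their Theorems 15, 22 and 24 bound $\Delta(\bz)-\cD(C)$ by a multiple of $\beta(1+\kappa\sqrt{\beta C})\sqrt{\log(2/\delta)/m}$. Part (a) gives $7\beta\kappa\sqrt{\beta C}\sqrt{\log(2/\delta)/m}$.

\section{Error Analysis Based on a Tail Recursion}

The proof has three steps. First we pass from the utility to the generalization error. Second we derive the tail recursion, which proves (a) and (b). Finally we estimate $\cD(C)$, which proves (c).

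\subsection{From Utility to Generalization Error}

The first step is the weighted form of a comparison inequality of \citet{zhang}; see also \citet{scott} and \citet[Theorem 12]{cg}.

\begin{lemma}\label{compare}
Every measurable $f:X\to\R$ satisfies $0\le\cU(f_q)-\cU(\sgn(f))\le\cE(f)-\cE(f_q)$.
\end{lemma}

\begin{proof}
If $|g|\le1$ then $\cE(g)=\E w-\E[hg]$, and if $g$ is a classifier then $\cU(g)=-\cE(g)/2$. Since $hf_q=|h|$,
\[
\cU(f_q)-\cU(\sgn(f))=\E\big[|h|\,\one(\sgn(f)\ne f_q)\big]\le\E\big[|h|-h\,\pi(f)\big]=\cE(\pi(f))-\cE(f_q).
\]
The inequality holds because $h\,\pi(f)\le|h|$ everywhere and $h\,\pi(f)\le0$ where $\sgn(f)\ne f_q$. Finally, $V(\pi(f),z)\le V(f,z)$ for all $z$.
\end{proof}

\subsection{The Sample Error}

Put $\gamma=4\beta^2\kappa^2C/m$. The next lemma is the stability estimate of \citet{be}.

\begin{lemma}\label{stable}
If $\bz$ and $\bz'$ differ in one example, then $|V(f_\bz,z)-V(f_{\bz'},z)|\le\gamma$ for all $z\in Z$. In particular, $|\cE(f_\bz)-\cE(f_{\bz'})|\le\gamma$.
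\end{lemma}

\begin{proof}
Write $f=f_\bz$, $f'=f_{\bz'}$ and $d=\|f-f'\|_K$. By convexity and the parallelogram law,
\[
J_\bz(f)\le J_\bz\Big(\frac{f+f'}2\Big)\le\frac{J_\bz(f)+J_\bz(f')}2-\frac{d^2}{8C}.
\]
Adding the same inequality with $\bz$ and $\bz'$ exchanged gives
\begin{equation}\label{dist}
\frac{d^2}{2C}\le(\cE_\bz-\cE_{\bz'})(f')-(\cE_\bz-\cE_{\bz'})(f)\le\frac{2\beta\kappa}{m}\,d .
\end{equation}
So the losses differ by at most $\beta\kappa d\le\gamma$.
\end{proof}

We now come to the main step.\footnote{All random variables in it are bounded, since $\|f_\bz\|_K^2\le2\beta C$ by Eq.~\eqref{min}. They are also measurable: the first inequality of Eq.~\eqref{dist} holds for any two samples, and shows that $f_\bz$ depends continuously on the triples $(x_i,y_i,w(z_i))$.}

\begin{theorem}\label{tail}
Let $A=\cE(f_q)+\cD(C)$. For every $u>0$ and every integer $k\ge0$,
\[
p_k:=\Pr\{\cE(f_\bz)>A+u+2k\gamma\}\le(1+u/\beta)^{-k}.
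\]
\end{theorem}

\begin{proof}
Let $G(t)=\Pr\{\cE(f_\bz)>t\}$, and let $\bz^i$ be $\bz$ with $z_i$ replaced by a fresh draw from $\rho$. Fix $t\in\R$ and $f\in\HK$, put $r=\|f\|_K^2/(2C)$, and consider
\[
S=\frac1m\sum_{i=1}^m\one\big(\cE(f_{\bz^i})>t\big)\,\big[V(f_\bz,z_i)-V(f,z_i)-r\big].
\]
By Lemma~\ref{stable}, $V(f_\bz,z_i)\ge V(f_{\bz^i},z_i)-\gamma$. The sample $\bz^i$ is independent of $z_i$ and has the law of $\bz$. Integrating the $i$th term over $z_i$ first therefore gives
\[
\E S\ge\E\Big\{\one\big(\cE(f_\bz)>t\big)\big[\cE(f_\bz)-\gamma-\cE(f)-r\big]\Big\}\ge\big(t-\gamma-\cE(f)-r\big)\,G(t).
\]
To bound $S$ from above, we use Lemma~\ref{stable} and Eq.~\eqref{min} in three cases.
\begin{itemize}
\item If $\cE(f_\bz)\le t-\gamma$, all the indicators are $0$, and $S=0$.
\item If $\cE(f_\bz)>t+\gamma$, all the indicators are $1$, and $S=\cE_\bz(f_\bz)-J_\bz(f)\le0$.
\item Otherwise, $S\le\cE_\bz(f_\bz)\le\beta$, because $V\ge0$ and $r\ge0$.
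\end{itemize}
The third case has probability $G(t-\gamma)-G(t+\gamma)$. The infimum of $\cE(f)+r$ over $f$ is $A$, so
\begin{equation}\label{recursion}
(t-\gamma-A)\,G(t)\le\beta\,\big[G(t-\gamma)-G(t+\gamma)\big].
\end{equation}
Take $t=A+u+(2k+1)\gamma$. Since $G(t)\ge p_{k+1}$, we get $u\,p_{k+1}\le\beta(p_k-p_{k+1})$, that is, $p_{k+1}\le p_k/(1+u/\beta)$. As $p_0\le1$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a) and (b)]
We have $\Delta(\bz)\le\beta$, and $\cD(C)\ge0$ by Lemma~\ref{compare}, so we may assume $\varepsilon\le\beta$. Take $u=\varepsilon/2$ and $k=\lfloor\varepsilon/(4\gamma)\rfloor$, so that $u+2k\gamma\le\varepsilon$. By Lemma~\ref{compare} and Theorem~\ref{tail},
\[
\Pr\{\Delta(\bz)>\cD(C)+\varepsilon\}\le p_k\le\Big(1+\frac{\varepsilon}{2\beta}\Big)^{1-\varepsilon/(4\gamma)}\le2\exp\Big(-\frac{\varepsilon^2}{12\beta\gamma}\Big),
\]
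where we used $\log(1+x)\ge2x/3$ for $0\le x\le1/2$. This is (a). Under the assumptions of (b), both $\cD(C_m)$ and the right-hand side tend to $0$.
\end{proof}

\subsection{The Regularization Error}

The loss is $\beta$-Lipschitz in the value $f(x)$, so for every $f\in\HK$,
\begin{equation}\label{L1}
\cD(C)\le\beta\|f-f_q\|_{L^1(\rho_X)}+\frac1{2C}\|f\|_K^2 .
\end{equation}
In particular, $\cD(C)\to0$ whenever $f_q$ is an $L^1(\rho_X)$ limit of functions in $\HK$.

For the Gaussian kernel we choose $f$ explicitly. The classical device of cutting off high frequencies gives the exponent $s/2$. We double it by applying $t\mapsto(3t-t^3)/2$, which is one step of the Newton--Schulz iteration for the sign function \citep[Chapter 5]{higham}. All we need from it is the identity
\begin{equation}\label{cubic}
\frac{3t-t^3}2-a=-\frac{t+2a}2\,(t-a)^2\qquad(a=\pm1).
\end{equation}

\begin{theorem}\label{approx}
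Under the assumptions of Theorem~\ref{main}(c) on $X$, $K$, $\rho_X$ and $f_q$, we have $\cD(C)\le c\,(\log C)^{-s}$ for all $C>1$.
\end{theorem}

\begin{proof}
The letter $c$ denotes constants that do not depend on $C$ or on the cutoff $N$ below.

(1) \emph{We may assume $|\tilde f_q|\le1$}, keeping $\tilde f_q=f_q$ almost everywhere on $X$. If $s<1$, replace $\tilde f_q$ by $\pi(\tilde f_q)$, which lies in $H^s$ by (S1). If $s\ge1$, then $\nabla\tilde f_q=0$ almost everywhere on the cube by (S2). So $f_q$ is almost everywhere constant, and we may take $\tilde f_q$ to be plus or minus a smooth bump function.

(2) \emph{The approximant.} Fix a real Schwartz function $\varphi$ with $0\le\hat\varphi\le1$, $\hat\varphi(\xi)=1$ for $|\xi|\le1$ and $\hat\varphi(\xi)=0$ for $|\xi|\ge2$. For $N>0$ put
\[
g=\tilde f_q*\big(N^n\varphi(N\,\cdot)\big),\qquad f=(3g-g^3)/2 .
\]
Then $\|g\|_\infty\le\|\varphi\|_1$. By Plancherel's theorem, $\|g\|_2\le c$ and $\|g-\tilde f_q\|_2^2\le cN^{-2s}$. Thus $\|f\|_2\le c$, the transform $\hat f$ vanishes for $|\xi|>6N$, and Eq.~\eqref{cubic} with $a=f_q(x)$ gives
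\[
\|f-f_q\|_{L^1(\rho_X)}\le c\int_X(g-f_q)^2\,dx\le cN^{-2s}.
\]

(3) \emph{Its norm.} Let $\psi(x)$ be the positive multiple of $e^{-2|x|^2/\sigma^2}$ with $\|\psi\|_2=1$. Then $K(x,x')=\int\psi(x-t)\psi(x'-t)\,dt$, so $K_x\mapsto\psi(x-\cdot)$ extends to an isometry from $\HK$ into $L^2(\R^n)$. Its adjoint has norm $1$ and, by the reproducing property, maps $v$ to $(\psi*v)|_X$. Define $v$ by $\hat v=\hat f/\hat\psi$, so that $f=\psi*v$. Since $\hat\psi(\xi)$ is a multiple of $e^{-\sigma^2|\xi|^2/8}$, we obtain $f|_X\in\HK$ and
\[
\|f|_X\|_K^2\le\|v\|_2^2\le c\,e^{9\sigma^2N^2}.
\]
With $N^2=(\log C)/(18\sigma^2)$, Eq.~\eqref{L1} gives $\cD(C)\le c(\log C)^{-s}+cC^{-1/2}\le c(\log C)^{-s}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(c)]
Here $\kappa=1$. Apply (a) with $\varepsilon^2=48\beta^3C\log(2/\delta)/m$, and Theorem~\ref{approx} with $\log C=\theta\log m$.
\end{proof}

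\section{Discussions}

We first note how general the argument is, then compare it with other proofs, and finally explain where our statement departs from the printed one.

\subsection{The Generality of the Argument}

The form of Eq.~\eqref{weight} was never used. Theorem~\ref{main} holds for every measurable cost $0\le w\le\beta$, so it covers the standard SVM, the costs of \citet{llw}, and knowledge about several regions or about both classes. Lemma~\ref{stable} and Theorem~\ref{tail} do not use the form of the hinge loss either. They need only a loss that is nonnegative, convex and Lipschitz in $f$, and bounded at $f=0$.

\subsection{Comparisons to Other Proofs}

\citet{cg} control $\cE-\cE_\bz$ uniformly on a ball of $\HK$. This takes McDiarmid's inequality, symmetrization, the contraction principle and a bound on the Rademacher average of the ball. They then treat the regularized population minimizer separately by Hoeffding's inequality. Lemma~\ref{stable} and Theorem~\ref{tail} replace all five ingredients.

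The shortest earlier argument we know combines stability in expectation with Markov's inequality \citep{zhang,ssss}. It amounts to omitting the indicators from $S$, and it gives $\Delta(\bz)\le(\cD(C)+\gamma)/\delta$ with probability $1-\delta$. For part (b) alone that suffices, and we claim no saving there. It does not give (a), and in (c) it multiplies the leading term by $1/\delta$. Our proof gets the exponential bound from the same single replacement, at the price of a three-case check.

Earlier exponential bounds from stability need additional tools. \citet{be} apply McDiarmid's inequality. Their deviation is of order $\gamma\sqrt m$, which tends to $0$ only when $C^2/m\to0$. \citet{fv18} reach the order $\sqrt{(\gamma+1/m)\log(1/\delta)}$ for losses in $[0,1]$, and their result is the closest to Theorem~\ref{tail}. They too replace one example in the presence of a selection event. Their event comes from drawing many independent samples and choosing one by the exponential mechanism, after which a bound on an expected maximum is converted into a tail bound. \citet{fv19} recover the same order by applying the McDiarmid bound to smaller datasets. To use either result here, one must also clip the loss and prove a separate concentration bound for the comparison function $f$. In our proof $f$ sits inside $S$, and minimality disposes of it.

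Sharper bounds, linear in $\gamma$ up to a logarithm, are due to \citet{fv19}, \citet{bkz} and \citet{kz}, and \citet{nn1,nn2} recently removed the logarithm. Those proofs are considerably longer. Theorem~\ref{tail} does not match their precision, which Theorem~\ref{main} does not need.

\subsection{Comparisons to the Original Statements}

\emph{The weight of negative examples.} If negative examples have weight $c^-/c^+$, as in the displayed loss of \citet{cg}, both of their corollaries fail. Take the Gaussian kernel, $\rho_X$ uniform on $[0,1]$, $\mathcal{A}_+=\emptyset$ and $c^-/c^+=4$, and let the labels be fair coins independent of $x$. Then $h\equiv3/2$ and $f_q\equiv1$, and the displayed loss has $\cD(C)=0$. That loss treats the two labels alike, so $f_\bz$ and $-f_\bz$ have the same law. Since $f_\bz$ is almost surely a nonzero analytic function, $\E\Delta(\bz)=3/4$ for all $m$ and $C$.

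\emph{The choice of $C$.} The statement of their Corollary 27 asks only that $C/m\to0$, while its proof takes $C=m^\theta$. Some growth of $C$ is needed. Take $w\equiv1$, $C=1/4$, $\rho_X$ uniform on $[0,1]$, and $y=1$ exactly when $x\le a$, so that the Sobolev assumption holds for $s<1/2$. Then $\|f_\bz\|_\infty<1$, the loss is affine near $f_\bz$, and $f_\bz=\frac Cm\sum_iy_iK_{x_i}$. If $0<a<(1-a)e^{-1/\sigma^2}$, this function is negative on $X$ with probability tending to $1$, and then $\Delta(\bz)=a$. Theorem~\ref{main}(a) and Theorem~\ref{approx} together give a bound for every $C>1$.

\emph{The exponent.} The proof of their Corollary 27 quotes an approximation error of order $(\log R)^{-s/4}$ for the ball of radius $R$ in $\HK$. That estimate yields only $\cD(C)=\mathcal{O}((\log C)^{-s/4})$. Theorem~\ref{approx} supplies the stated exponent $s$. The additional term $\mathcal{O}(1/\sqrt m)$ in their statement is absorbed by $\mathcal{O}((\log m)^{-s})$.

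\section{Conclusion}

We have proved the finite-sample bound, the consistency and the Gaussian learning rate of the knowledge-based SVM by elementary means. The probabilistic content is the single inequality \eqref{recursion}, which uses only stability, minimality and the independence of a replaced example. The learning rate follows from a frequency cutoff and the identity \eqref{cubic}. It would be interesting to know whether an equally short recursion can give a deviation that is linear in $\gamma$.

\end{document}
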